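# The Size of a Graph Class Determines Its Query Complexity Under the Additive Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

An additive query to an unknown graph returns the number of edges inside a chosen set of vertices. We determine how many such queries are needed to reconstruct a member of an *arbitrary* class. If a class of graphs on $n$ vertices is closed under isomorphism and has $2^H$ members, the answer is $\Theta\big(H/\log(2+H/\log n)\big)$, with absolute constants. The upper bound is deterministic and non-adaptive, the lower bound holds for randomized adaptive algorithms, and both extend to hypergraphs of bounded rank. We then find the leading constant. The worst-case complexity is $(2+o(1))H/\log H$ for every monotone property containing all matchings, and for every hereditary property with $H=n^{\gamma+o(1)}$, $\gamma>1$. Two deterministic rounds attain this bound. One round costs asymptotically at most twice as much, and for some monotone property the factor two cannot be improved.

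## 1 Introduction and Definitions

In a combinatorial search problem, an unknown member of a known finite set has to be identified with as few questions as possible. Counting the possible sequences of answers gives a lower bound, and one wants to know when this bound can be reached. We settle this question for the reconstruction of graphs under the additive model, in the generality in which Grebinski and Kucherov [12] formulated the problem.

All graphs are simple and have vertex set $[n]=\{1,\dots,n\}$, $n\ge2$. A *hypergraph of rank at most $r$* is a set of non-empty subsets of $[n]$, called edges, each of size at most $r$. A *query* is a set $V\subseteq[n]$, and its answer $\mu_G(V)$ is the number of edges of $G$ contained in $V$. Any set of graphs or hypergraphs on $[n]$ is a *family*. A family invariant under all permutations of $[n]$ is a *class*. Logarithms are binary, and for a family $\mathcal G$ we write $H=\log|\mathcal G|$.

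Let $Q(\mathcal G)$ be the least worst-case number of queries with which a deterministic adaptive algorithm identifies every member of $\mathcal G$. Let $Q_1(\mathcal G)$ be this number for non-adaptive algorithms. Let $Q_2(\mathcal G)$ be this number for *two-round* algorithms, which ask a fixed batch of queries and then one more batch depending on the answers. Thus $Q\le Q_2\le Q_1$. Only queries are counted, and running time plays no role.

The problem has so far been solved one class at a time. The optimal order was found for bounded degree graphs, trees and general graphs in [12], and for degenerate graphs in [11]. Further examples are surveyed in [4]. Choi and Kim [6] treated all graphs with $m$ edges, and Bshouty and Mazzawi [5] extended their bound to hypergraphs. Bounds in terms of the number of edges say little about dense classes with few members. For interval graphs they give $O(n^2/\log n)$, and a plain union bound over random queries gives $O(n\log n)$, while the counting bound is $\Omega(n)$. Leading constants are known in coin weighing, where $(2+o(1))n/\log n$ non-adaptive weighings are necessary and sufficient for $n$ coins (see [17]). For graphs, the upper and lower bounds of [12] differ by factors as large as 48.

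Our main result is that the complexity of a class depends only on the number of its members. Put
$$\Phi(H)=\frac{H}{\log(2+H/\log n)} .$$
We prove that both $Q$ and $Q_1$ are $\Theta(\Phi(H))$ for every class of hypergraphs of rank at most $r$, with constants depending on $r$ alone (Theorem 2). It was remarked in [12] that non-adaptive algorithms are often as strong as adaptive ones. In the additive model this is therefore true of every class, up to a constant factor.

For a wide range of classes the size determines the leading constant too. A *property* is a sequence of classes $\mathcal G_n$ of graphs, one for each $n$. It is *hereditary* if it is closed under deleting vertices, up to relabelling, and *monotone* if it is also closed under deleting edges. We show that
$$Q=(2+o(1))\frac{H}{\log H},\qquad Q_2=(2+o(1))\frac{H}{\log H},\qquad Q_1\le(4+o(1))\frac{H}{\log H}$$
for every monotone property that contains all matchings, and for every hereditary property with $H=n^{\gamma+o(1)}$, $\gamma>1$ (Theorem 3). The constant 4 is best possible in this statement (Theorem 4). Bounds in terms of the size of a class were previously obtained in a different model, the congested clique [19].

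Section 2 contains the upper bounds, which need no symmetry. Section 3 proves the matching lower bounds and states the main theorems. Section 4 applies them to particular classes, and Section 5 lists what remains open. The proof of one counting estimate is given in Appendix A.

Two standard facts are used throughout. A binomial variable with mean $\nu$ is at most $\nu/2$ with probability at most $e^{-\nu/8}$ (Chernoff's bound). Also, for $R\ge0$,
$$\Big|\Big\{b\in\mathbb Z^k:\sum_i|b_i|\le R\Big\}\Big|\le 2^k\binom{k+\lfloor R\rfloor}{k}\le\big(6(1+R/k)\big)^k. \tag{1}$$

## 2 Separating Sets of Queries

We identify a query with its incidence vector $x\in\{0,1\}^n$. Then $\mu_G(x)=\sum_{E\in G}\prod_{v\in E}x_v$ is a multilinear polynomial. *Random queries* are always independent and uniform in $\{0,1\}^n$.

**Definition 2.1** *Given a family and a sequence of queries, a* list *is the set of all members that produce one particular sequence of answers. The queries are* separating *if no list has two members.*

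### 2.1 Arbitrary Families

We use the following polynomial Littlewood–Offord inequality, due to Razborov and Viola [22] and sharpened by Meka, Nguyen and Vu [18]. The versions for $\pm1$ variables and for $0,1$ variables are equivalent by an affine substitution.

**Proposition 1 ([22, 18])** *For each $j\ge1$ there are $B_j,c_j>0$ with the following property. Let $f$ be a real multilinear polynomial of degree $j$ with $t\ge1$ non-zero monomials of degree $j$ on pairwise disjoint sets of variables. Then $\Pr\{f(x)=0\}\le B_jt^{-c_j}$ for uniform $x\in\{0,1\}^n$.*

Call $f$ a *difference polynomial* if it is non-zero, multilinear, of degree at most $r$, and has coefficients in $\{-1,0,1\}$. As in [6, 5], differences with small support will be treated separately from the others. Here the threshold is chosen according to the number of polynomials, and no sparsity is assumed.

**Lemma 1** *Let $\mathcal P$ be a set of at most $2^H$ difference polynomials. Let $k\ge C(\Phi(H)+\log n)$, where $C=C(r)$ is large enough. With probability at least $1/2$, each $f\in\mathcal P$ is non-zero on at least one of $k$ random queries.*

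**Proof:** Constants in this proof depend only on $r$. Put
$$h=2+H/\log n,\qquad t=\lceil h^{1/(2r)}\rceil,\qquad \alpha=2^{-r-2}.$$
A difference polynomial is *small* if it involves at most $r^2t$ variables. There are at most $n^{r^2t}3^{(r^2t+1)^r}$ small polynomials. The logarithm of this number is
$$O(\sqrt h\log n)=O\Big(\frac{h\log n}{\log h}\Big)=O(\Phi(H)+\log n).$$

Call the queries $x^1,\dots,x^k$ *good* for a polynomial if it is non-zero on at least $2\alpha k$ of them. A non-zero multilinear polynomial of degree at most $r$ is non-zero with probability at least $2^{-r}=4\alpha$. By Chernoff's bound, with probability at least $3/4$ the queries are good for all small polynomials.

Now let $f\in\mathcal P$ not be small. Start with $U=\emptyset$ and $j=r$. We maintain the condition that every monomial of $f$ has at most $j$ variables outside $U$. Among the $j$-element sets of the form $E\setminus U$, where $E$ is the variable set of a monomial, take a maximal pairwise disjoint collection. If it has at least $t$ members, stop. Otherwise add all its members to $U$ and decrease $j$ by one. By maximality the condition is preserved.

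We always have $|U|\le r^2t$. Since $f$ is not small, the process stops with $j\ge1$ and with disjoint sets $S_1,\dots,S_t$. Regard $f$ as a polynomial in the variables outside $U$. The coefficient $g_l$ of $\prod_{v\in S_l}x_v$ is a small polynomial in the variables of $U$.

Let $\mathcal E_f$ be the event that the queries are good for $g_1,\dots,g_t$. It depends only on the coordinates in $U$. Fix these coordinates so that $\mathcal E_f$ holds. At least $2\alpha kt$ of the values $g_l(x^i)$ are non-zero. Hence there are at least $\alpha k$ indices $i$ for which at least $\alpha t$ of them are non-zero. For each such $i$, Proposition 1 shows that the conditional probability of $f(x^i)=0$ is at most
$$\min\{1-2^{-r},\,B_j(\alpha t)^{-c_j}\}\le h^{-c}$$
for some constant $c>0$. These events are conditionally independent. So the probability that $\mathcal E_f$ holds and $f$ vanishes on all queries is at most $h^{-c\alpha k}\le2^{-H-2}$. Summing over $f$ completes the proof. □

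Apply the lemma to the at most $2^{2H}$ polynomials $\mu_G-\mu_{G'}$, and note that $\Phi(2H)\le2\Phi(H)$.

**Corollary 1** *Every family of $2^H$ hypergraphs of rank at most $r$ has $Q_1=O_r(\Phi(H)+\log n)$.*

### 2.2 Matrices of Large Bias

From here to the end of Section 2 we deal with graphs. To reach the constant 2, each query must yield almost $\frac12\log H$ bits. The optimal quadratic Littlewood–Offord inequality [16] guarantees only about $\frac12\log n$ bits, because of forms of low rank. We show that the forms responsible for this loss are few. Structural results about such forms are proved in [20]. The approach of counting exceptions without describing them follows [9], where linear forms are treated.

Write $\mathbf e(y)=\exp(2\pi iy)$. For a real number or vector $y$, let $\|y\|$ be its Euclidean distance from the nearest integer point. This satisfies the triangle inequality, and for real $y$
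$$\sin^2\pi y\ge4\|y\|^2,\qquad \cos^2\pi y\le\exp(-4\|y\|^2). \tag{2}$$

**Definition 2.2** *Let $A$ be a real matrix with row set $L$ and column set $R$. Let $w,z$ have independent entries, equal to $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. The* bias *of $A$ is $\beta(A)=\mathbb E\,\mathbf e(w^TAz)$.*

Averaging first over $w$, or first over $z$, gives
$$\beta(A)=\mathbb E_z\prod_{u\in L}\cos^2\pi(Az)_u=\mathbb E_w\prod_{v\in R}\cos^2\pi(A^Tw)_v. \tag{3}$$
In particular, deleting rows or columns does not decrease the bias. The next lemma is the usual decoupling argument (compare [7]).

**Lemma 2** *Let $A$ be a real symmetric $n\times n$ matrix and $f(x)=\sum_{u<v}A_{uv}x_ux_v$. For disjoint $L,R\subseteq[n]$ and a random query $x$, we have $|\mathbb E\,\mathbf e(f(x))|^4\le\beta(A[L,R])$.*

**Proof:** It suffices to prove the bound with the variables outside $L\cup R$ fixed. Then $f=f_1(x)+f_2(y)+x^TA'y$, where $x\in\{0,1\}^L$, $y\in\{0,1\}^R$ and $A'=A[L,R]$. With $y'$ an independent copy of $y$, the Cauchy–Schwarz inequality gives
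$$|\mathbb E\,\mathbf e(f)|^2\le\mathbb E_x\big|\mathbb E_y\,\mathbf e(f_2(y)+x^TA'y)\big|^2\le\mathbb E_{y,y'}\prod_{u\in L}\big|\cos\pi(A'(y-y'))_u\big|.$$
The vector $y-y'$ is distributed as $z$. Square both sides and apply Cauchy–Schwarz again. □

The following estimate is proved in Appendix A.

**Proposition 2** *Fix $b\ge1$. Let $T\ge1$ and $\|4\theta\|\ge T^{-1/2}$. Let $A_0$ be a real matrix with at most $a$ rows and at most $a$ columns, where $1\le a\le n$. The number of $\{-1,0,1\}$-matrices $D$ with $\beta(A_0+\theta D)\ge n^{-b}$ is at most $2^{O_b((a+T)\log^3n)}$.*

For sparse matrices the dependence on $a$ can be removed. We need Finner's inequality [10]: if $f_u\ge0$ are functions of independent random variables, and each variable occurs in at most $\Delta$ of them, $\Delta\ge1$, then $\mathbb E\prod_uf_u\le\prod_u(\mathbb Ef_u^\Delta)^{1/\Delta}$.

**Lemma 3** *Let $b,T,\theta$ be as in Proposition 2, and let $A_0$ have at most $n$ rows and columns. There are at most $2^{O_b(T\log^4n)}$ $\{-1,0,1\}$-matrices $D$ such that $A=A_0+\theta D$ has bias at least $n^{-b}$ and at most $bT$ non-zero entries in each row and column.*

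**Proof:** Put $\eta=T^{-1/2}$ and $\Delta=bT$. Call the entry $(u,v)$ *visible* if $\|A_{uv}\|\ge\eta/8$. Since $\|\theta\|$ and $\|2\theta\|$ are at least $\eta/4$, at most one value of $D_{uv}$ makes the entry invisible.

Suppose row $u$ has a visible entry $(u,v)$. Changing $z_v$ from 0 to 1 moves $(Az)_u$ by at least $\eta/8$ modulo 1. So $\|(Az)_u\|\ge\eta/16$ with probability at least $1/4$. By (2),
$$\mathbb E\,|\cos\pi(Az)_u|^{2\Delta}\le\tfrac34+\tfrac14e^{-1/64}=e^{-c}$$
for an absolute constant $c>0$.

Let $L'$ and $R'$ be the sets of rows and columns with a visible entry. Finner's inequality and (3) give $n^{-b}\le e^{-c|L'|/\Delta}$, so $|L'|=O_b(T\log n)$. The same holds for $R'$. There are $2^{O_b(T\log^2n)}$ choices of $L',R'$, and they determine $D$ outside $L'\times R'$. Finally $\beta(A[L',R'])\ge n^{-b}$, so Proposition 2 bounds the number of choices of $D[L',R']$. □

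### 2.3 Queries with Short Lists

**Definition 2.3** *A sequence of families of graphs, with $n\to\infty$, is* admissible *if there is a constant $t$ such that, for each large $n$, one of the following holds:*

1. *$H\ge n\log^6n$;*
2. *$H\ge\frac13n\log n$, and each member has at most $n\log^6n$ edges and no subgraph $K_{t,t}$.*

Graphs are identified with their adjacency matrices below.

**Lemma 4** *Consider an admissible sequence of families. Fix an integer $p\ge2$ and $\varepsilon>0$, and let*
$$k=\Big\lceil(1+\varepsilon)\frac{2p}{p-1}\cdot\frac H{\log H}\Big\rceil .$$
*With probability $1-o(1)$, all lists of $k$ random queries have size at most $2^{o(H)}$. If $p=2$, then in addition the differences $G-G'$, over all pairs lying in a common list, take at most $2^{o(H)}$ values.*

**Proof:** Put $T=H/\log^6n$ and $\eta=T^{-1/2}$, so that $\eta\ge1/n$. Let $\Theta$ be the set of $\theta\in(n^{-2}\mathbb Z/\mathbb Z)^p$ with $\sum_j\theta_j=0$. For a tuple $(G_1,\dots,G_p)$ of members, define
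$$\varphi(\theta)=\mathbb E_x\,\mathbf e\Big(\sum_j\theta_j\mu_{G_j}(x)\Big).$$
Answers lie in $[0,n^2)$. By orthogonality of characters, the probability that a random query has the same answer on all $p$ graphs is the average of $\varphi$ over $\Theta$.

Call the tuple *$j$-bad* if some $\theta\in\Theta$ has $\|4\theta_j\|\ge\eta$ and $|\varphi(\theta)|\ge n^{-p}$. Call it *bad* if it is $j$-bad for some $j$. At most $2\eta n^2+4\le6\eta n^2$ values of $\theta_j$ satisfy $\|4\theta_j\|<\eta$. For a tuple that is not bad, the above probability is therefore at most
$$(6\eta)^{p-1}+n^{-p}\le(7\eta)^{p-1}=H^{-(p-1)(1/2-o(1))}.$$
There are $2^{pH}$ tuples. By the choice of $k$, with probability $1-o(1)$ every tuple contained in a single list is bad.

We claim that, once the other $p-1$ graphs are given, at most $B=2^{o(H)}$ choices of $G_j$ make the tuple $j$-bad. To prove this we describe such a $G_j$ with $o(H)$ bits.

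Let $U$ be the set of vertices having degree greater than $T$ in some graph of the tuple. In case 1 of Definition 2.3, $U$ is empty. In case 2, $|U|\le2p\log^{12}n$. Any $t$ vertices have fewer than $t$ common neighbours, so at most $t|U|^t$ vertices have $t$ or more neighbours in $U$. The set $U$, these vertices and their neighbourhoods in $U$ take $(\log n)^{O(1)}$ bits. Every other vertex has at most $(|U|+1)^t$ possible neighbourhoods in $U$. So $U$ and the edges of $G_j$ meeting $U$ take $O(n\log\log n)=o(H)$ bits.

Next specify a witness $\theta$, using $O(\log n)$ bits. Take real representatives of its coordinates and put $A=\sum_i\theta_iG_i$. For each of the $O(\log n)$ binary digits of the vertex labels, split $[n]\setminus U$ into $L$ and $R$ according to that digit. The matrix $A[L,R]$ has at most $pT$ non-zero entries in each row and column. By Lemma 2 its bias is at least $n^{-4p}$. It equals $A_0+\theta_jG_j[L,R]$, where $A_0$ is already known. Lemma 3 with $b=4p$ lets us specify $G_j[L,R]$ with $O(T\log^4n)$ bits. Every pair of vertices outside $U$ is split by some digit. Hence the rest of $G_j$ takes $O(T\log^5n)=o(H)$ bits, and the claim follows.

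A uniformly random $p$-tuple from a list $\Lambda$ is now bad with probability at most $pB/|\Lambda|$. Since all these tuples are bad, $|\Lambda|\le pB$.

For $p=2$, a bad pair is 1-bad and we may take $A=\theta_1(G_1-G_2)$. Specify $U$, the edges of both graphs meeting $U$, and $\theta_1$. Then use Lemma 3 with $A_0=0$ and $D=(G_1-G_2)[L,R]$. This describes $G_1-G_2$ with $o(H)$ bits, with neither graph given in advance. □

**Theorem 1** *Every admissible sequence of families satisfies*
$$Q_2\le(2+o(1))\frac H{\log H},\qquad Q_1\le(4+o(1))\frac H{\log H}.$$

**Proof:** The function $\Phi$ is increasing, and $n\le H\le n^2$ for large $n$. So $H'=o(H)$ implies $\Phi(H')+\log n=o(H/\log H)$.

For the first bound, fix queries as in Lemma 4 and ask them in the first round. In the second round, separate the resulting list by Corollary 1. The number $p$ may be taken arbitrarily large and $\varepsilon$ arbitrarily small.

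For the second bound, take $p=2$. The differences that remain undetected form one set of size $2^{o(H)}$, which does not depend on the unknown graph. Add the queries that Lemma 1 provides for this set. □

## 3 Reconstructing Graphs of a Given Class

### 3.1 Arbitrary Classes

Corollary 1 is not tight for all families. For instance, one query separates $\binom n2+1$ graphs with pairwise different numbers of edges. We show that it is tight for all classes. A small class consists of very symmetric hypergraphs, and on these a query has few possible answers. A similar link between slow growth and twins is familiar for hereditary properties [1].

Two vertices are *twins* in $G$ if exchanging them is an automorphism. This is an equivalence relation. Let $s(G)$ be the number of vertices outside a largest set of mutual twins.

**Lemma 5** *Let $G$ have rank at most $r$, and let $s=s(G)$. The number of hypergraphs on $[n]$ isomorphic to $G$ is at least $2^{s/(4r)}$. If $s<n/2$, it is also at least $\binom ns$.*

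**Proof:** If $s<n/2$, the largest set of mutual twins is unique, and relabelling can move it to any set of size $n-s$. This gives the second bound.

For the first, take a maximal collection of disjoint pairs $\{u_i,v_i\}$, $1\le i\le m$, of non-twins. The uncovered vertices are mutual twins, so $2m\ge s$. For each $i$ there is a set $W_i$ of at most $r-1$ vertices, disjoint from the pair, such that exactly one of $W_i\cup\{u_i\}$ and $W_i\cup\{v_i\}$ is an edge.

Join $i$ to $i'$ if $W_i$ meets $\{u_{i'},v_{i'}\}$. This graph on $[m]$ has at most $(r-1)m$ edges. By Turán's theorem it has an independent set $I$ with $|I|\ge m/(2r-1)$. Apply to $G$ any subset of the transpositions $(u_i\,v_i)$, $i\in I$. All sets $W_i$, $i\in I$, stay fixed. Whether $W_i\cup\{u_i\}$ is an edge of the image therefore reveals whether the $i$-th transposition was used. The $2^{|I|}$ images are distinct. □

**Theorem 2** *For each $r$ there is a constant $C_r$ such that every class $\mathcal G$ of $2^H\ge2$ hypergraphs of rank at most $r$ on $[n]$ satisfies*
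$$\frac1{C_r}\cdot\frac H{\log(2+H/\log n)}\le Q(\mathcal G)\le Q_1(\mathcal G)\le C_r\cdot\frac H{\log(2+H/\log n)}.$$
*The lower bound also holds for randomized adaptive algorithms with success probability $2/3$.*

**Proof:** We may assume that $n$ is large in terms of $r$, since the finitely many other classes affect only $C_r$. Put $h=2+H/\log n$, and let $s$ be the maximum of $s(G)$ over $\mathcal G$.

First we show that $s=O_r(h^2)$. If $s\le\sqrt n$, Lemma 5 gives $H\ge\frac s2\log n$, so $s\le2h$. If $s>\sqrt n$, it gives $h\ge s/(8r\log s)$, which again suffices.

Fix a query $V$. Let $G\in\mathcal G$, and let $Z$ be a largest set of mutual twins of $G$. Every permutation of $Z$ is an automorphism. Hence
$$\mu_G(V)=\sum_{j=0}^ra_j\binom{|V\cap Z|}j,$$
where $a_j$ counts the subsets of $V\setminus Z$ that form an edge together with $j$ vertices of $Z$. We have $0\le a_j\le(s+1)^r$ and $|V|-s\le|V\cap Z|\le|V|$. So, as $G$ ranges over $\mathcal G$, the query has at most $h^{O_r(1)}$ different answers.

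A deterministic algorithm with $k$ queries is thus correct on at most $h^{O_r(k)}$ members. A randomized algorithm is, for some value of its random choices, correct on at least $\frac23\cdot2^H\ge2^{H/3}$ members. The lower bound follows.

If $s\ge1$, Lemma 5 gives $H\ge\log n$. Then $\Phi(H)\ge\log n/\log3$, and Corollary 1 yields the upper bound. If $s=0$, each member is determined by the sizes of its edges. These are found from the $r$ queries $[1],\dots,[r]$, while $\Phi(H)\ge\Phi(1)\ge1/\log3$. □

### 3.2 Monotone and Hereditary Properties

The *ball* of radius $M$ about a graph $G_0$ consists of the graphs differing from $G_0$ in at most $M$ pairs. For non-adaptive algorithms, lower bounds with the constant 2 come from Moser's second moment method (see [17, 12]). An adaptive algorithm can choose queries whose answers are far from their means. We therefore compare each answer with a prediction based on the earlier ones. The prediction rule is that of multiplicative weights, as used for counting queries by Hardt and Rothblum [14].

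**Lemma 6** *A deterministic adaptive algorithm with $k$ queries correctly identifies at most*
$$\Big(12\big(1+M\sqrt{\ln n/k}\,\big)\Big)^k$$
*graphs of any ball of radius $M\ge1$.*

**Proof:** Let $\Omega$ consist of all pairs of vertices and one extra point. For $G$ in the ball, let $\pi$ be the probability measure on $\Omega$ with mass $1/M$ at each pair where $G$ differs from $G_0$, and the remaining mass at the extra point. Write $\pi(q)$ for the mean of a function $q$ under $\pi$.

For the $i$-th query $V_i$, let $q_i$ be $1$ on the non-edges of $G_0$ inside $V_i$, $-1$ on its edges inside $V_i$, and $0$ elsewhere. Then
$$a_i:=\mu_G(V_i)-\mu_{G_0}(V_i)=M\pi(q_i).$$
Let $w_0$ be the uniform measure on $\Omega$. Put $\varepsilon_i=a_i/M-w_{i-1}(q_i)$, and let $w_i$ be the probability measure proportional to $w_{i-1}\exp(\varepsilon_iq_i)$. It depends only on the first $i$ answers.

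Consider the relative entropy $\Psi_i=\sum_{\omega}\pi(\omega)\ln(\pi(\omega)/w_i(\omega))$. It is non-negative, and $\Psi_0\le\ln|\Omega|\le2\ln n$. Since $|q_i|\le1$, Hoeffding's lemma gives
$$\Psi_{i-1}-\Psi_i=\varepsilon_i\pi(q_i)-\ln w_{i-1}(e^{\varepsilon_iq_i})\ge\varepsilon_i\pi(q_i)-\varepsilon_iw_{i-1}(q_i)-\frac{\varepsilon_i^2}2=\frac{\varepsilon_i^2}2.$$
Hence $\sum_i\varepsilon_i^2\le4\ln n$. By Cauchy–Schwarz, the integers $b_i=a_i-\lfloor Mw_{i-1}(q_i)\rfloor$ satisfy
$$\sum_i|b_i|\le k+2M\sqrt{k\ln n}.$$
By induction on $i$, the sequence $(b_i)$ determines all the answers. Now apply (1). □

A hereditary property may contain dense graphs that are far apart, so Lemma 6 does not apply to it directly. However, the edges at a small set of vertices predict most of the other edges. The entropy inequality used to show this is a form of Han's inequality [13]. We write $H(n)=\log|\mathcal G_n|$.

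**Lemma 7** *Let $(\mathcal G_n)$ be hereditary and $1\le m\le n/2$. All but a fraction $1/\log n$ of $\mathcal G_n$ can be covered by at most $2^{(n/m)H(2m)}$ balls of radius $(n/m)^2H(n)\log n$.*

**Proof:** Let $G$ be uniform in $\mathcal G_n$, and let $Z$ be the set of its edges meeting $[m]$. Cover $[n]\setminus[m]$ by at most $n/m$ of its $m$-element subsets. Each of them, together with $[m]$, induces a copy of a member of $\mathcal G_{2m}$. These induced graphs determine $Z$. So $Z$ takes at most $2^{(n/m)H(2m)}$ values.

Fix distinct $u,v>m$ and let $W=[m]\cup\{u,v\}$. Write $\operatorname{Ent}$ for Shannon entropy and $G_P$ for the indicator that the pair $P$ is an edge. The chain rule gives
$$\sum_{P\subseteq W,\ |P|=2}\operatorname{Ent}\big(G_P\mid\text{all other pairs in }W\big)\le\operatorname{Ent}(G[W])\le H(n).$$
The distribution of $G$ is invariant under permutations, so all terms of the sum are equal. Every pair in $W$ other than $\{u,v\}$ meets $[m]$. Therefore
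$$\operatorname{Ent}(G_{uv}\mid Z)\le H(n)\Big/\binom{m+2}2.$$

Let $G_0(Z)$ take on each pair the more likely value given $Z$. The error probability of such a guess is at most the conditional entropy. So the expected number of pairs where $G$ and $G_0(Z)$ differ is at most $(n/m)^2H(n)$. Markov's inequality shows that the balls about the graphs $G_0(Z)$ are as required. □

**Theorem 3** *Let $(\mathcal G_n)$ be a property, and assume one of the following.*

1. *The property is monotone and contains all matchings, and $n\to\infty$.*
2. *The property is hereditary, $\gamma=\limsup\log H(n)/\log n>1$, and $n$ runs through a sequence along which $\log H(n)/\log n\to\gamma$.*

*Then*
$$Q(\mathcal G_n)=(2+o(1))\frac H{\log H},\qquad Q_2(\mathcal G_n)=(2+o(1))\frac H{\log H},\qquad Q_1(\mathcal G_n)\le(4+o(1))\frac H{\log H}.$$
*Moreover, for fixed $\varepsilon>0$, any randomized adaptive algorithm with at most $(2-\varepsilon)H/\log H$ queries identifies a uniformly random member of $\mathcal G_n$ with probability $o(1)$.*

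**Proof:** We start with the last statement, which contains the lower bounds. By averaging, it suffices to treat deterministic algorithms. We may assume that $\varepsilon<1$ and that exactly $k=\lfloor(2-\varepsilon)H/\log H\rfloor$ queries are made.

In case 1, the matchings give $H\ge\log(\lfloor n/2\rfloor!)\ge\frac13n\log n$ for large $n$. A member with $M$ edges has $2^M$ spanning subgraphs, so $M\le H$. Thus $\mathcal G_n$ lies in the ball of radius $H$ about the empty graph. By Lemma 6 the algorithm identifies at most
$$H^{(1/2+o(1))k}=2^{(1-\varepsilon/2+o(1))H}$$
members.

In case 2, put $\delta=\varepsilon/10$ and apply Lemma 7 with $m=\lfloor n^{1-\delta}\rfloor$. Since $\gamma>1$,
$$(n/m)H(2m)\le n^{\delta+(1-\delta)\gamma+o(1)}=o(H).$$
So all but $o(2^H)$ members lie in $2^{o(H)}$ balls of radius at most $H^{1+2\delta+o(1)}$. By Lemma 6, the number of members identified in each ball is at most
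$$2^{(2-\varepsilon)(1/2+2\delta+o(1))H}\le2^{(1-\varepsilon/10+o(1))H}.$$
The total is $o(2^H)$.

For the upper bounds we check admissibility and use Theorem 1. In case 2 we have $H\ge n\log^6n$ for large $n$. In case 1, if the property contains every $K_{t,t}$, then $H\ge\lfloor n/2\rfloor^2$. Otherwise there is a $t$ such that no member has a subgraph $K_{t,t}$. For each large $n$, either $H\ge n\log^6n$, or every member has at most $H<n\log^6n$ edges. In both situations Definition 2.3 is satisfied. □

### 3.3 The Gain from a Second Round

The factor two between the bounds of Theorem 3 can really occur. We build a monotone property from randomly chosen graphs, a device used for another purpose in [15, 3].

**Theorem 4** *There is a monotone property containing all matchings such that, along an infinite sequence of values of $n$,*
$$Q_1(\mathcal G_n)=(4+o(1))\frac H{\log H}=(2+o(1))\,Q(\mathcal G_n).$$

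**Proof:** Fix $g$ and $0<\varepsilon\le1$, and let $n$ be large. Put
$$M=\lceil n\log n\rceil,\qquad h=\lfloor\tfrac14M\log\log n\rfloor,\qquad N=2^h,\qquad k=\lfloor(4-\varepsilon)h/\log h\rfloor.$$
By Erdős [8], for some $c=c(g)>0$ and all large $n$ there are graphs on $[n]$ with girth greater than $g$ and at least $n^{1+c}$ edges. Fix such a graph $F$. It has at least $M\log n$ edges, and so at least $(\log n)^M\ge N^4$ spanning subgraphs with $M$ edges. Choose $N$ of these independently and uniformly. With probability $1-o(1)$ they are distinct.

Fix $k$ queries. On a random subgraph, each answer is hypergeometric with variance at most $M$. By Markov's inequality, with probability at least $1/2$ the vector of answers is within $\ell_1$-distance $2k\sqrt M$ of its mean. By (1), the number of such vectors is at most
$$B=\big(12(1+\sqrt M)\big)^k=2^{(2-\varepsilon/2+o(1))h}.$$
Call an answer vector *frequent* if its probability is at least $1/(4B)$. The frequent vectors have total probability at least $1/4$.

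Except with probability $e^{-N/64}$, at least $N/16$ of the first $N/2$ subgraphs have frequent answer vectors. If these vectors are distinct, their total probability is at least $N/(64B)$. For the queries to be separating, the last $N/2$ subgraphs must avoid all of them. So all $N$ answer vectors are distinct with probability at most
$$e^{-N/64}+\exp\big(-N^2/(128B)\big)=o(2^{-nk}),$$
since $N^2/B\ge2^{\varepsilon h/3}$. There are $2^{nk}$ sequences of queries. Hence some family of $N$ distinct $M$-edge subgraphs of $F$ has $Q_1>k$.

Choose $n_1<n_2<\cdots$ rapidly increasing, with $n_0=3$. Let $\mathcal F_j$ be such a family for $n=n_j$, $g=n_{j-1}$ and $\varepsilon=1/j$. Our property consists of all forests and all graphs isomorphic to a subgraph of a member of some $\mathcal F_j$.

Take $n=n_j$. The earlier families have too few vertices to contribute to $\mathcal G_n$, and the later ones contribute only forests. Therefore
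$$2^h\le|\mathcal G_n|\le(n+1)^n+n!\,2^M2^h,$$
and $H=(1+o(1))h$. This gives $Q_1(\mathcal G_n)\ge(4-o(1))H/\log H$. Theorem 3 supplies the remaining bounds. □

## 4 Case Studies

To apply the theorems, one only has to count the members of a class. In Sections 4.1 and 4.2, each value of $Q$ is attained asymptotically in two rounds, and twice that value suffices non-adaptively.

### 4.1 Bounded Degree Graphs, Trees and Hamiltonian Cycles

For fixed $d\ge1$, the graphs of maximum degree at most $d$ have $H=(d/2+o(1))n\log n$. Hence $Q=(d+o(1))n$. The bounds in [12] are $dn/2$ and $24dn$. For $d$-degenerate graphs, $H=(d+o(1))n\log n$ and $Q=(2d+o(1))n$.

Trees and Hamiltonian cycles both have $H=(1+o(1))n\log n$. They form admissible sequences and lie in a ball of radius $n$. Theorem 1 and Lemma 6 give $Q=(2+o(1))n$ for each.

A proper minor-closed property has at most $n!\,C^n$ members on $[n]$, for some constant $C$ [21]. So the same value $(2+o(1))n$ holds for planar graphs, and for every such property that contains all paths.

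### 4.2 General and $c$-Colorable Graphs

For all graphs we obtain $Q=(\frac12+o(1))n^2/\log n$. For $c$-colorable graphs with fixed $c\ge2$,
$$Q=\Big(1-\frac1c+o(1)\Big)\frac{n^2}{2\log n}. \tag{4}$$
By the theorem of Alekseev and of Bollobás and Thomason (see [2]), every infinite hereditary property that omits some graph has $H=(1-1/c+o(1))n^2/2$ for an integer $c\ge1$. Formula (4) holds for all such properties with $c\ge2$. Examples with $c=2$ are triangle-free, chordal and perfect graphs.

### 4.3 Dense Classes with Few Members

Interval graphs, permutation graphs and cographs have $H=\Theta(n\log n)$. By Theorem 2 they are reconstructed with $\Theta(n)$ non-adaptive queries, although their members may have quadratically many edges.

The constant 2 is not universal in this range. Threshold graphs form a hereditary property with $H=(1+o(1))n\log n$. A threshold graph is determined by its vertex degrees, and these follow from the $n+1$ queries $[n]$ and $[n]\setminus\{v\}$. Thus $Q_1\le(1+o(1))H/\log H$, and the condition $\gamma>1$ cannot be dropped from Theorem 3.

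### 4.4 Prescribed Size or Isomorphism Type

The class of $r$-uniform hypergraphs with at most $m$ edges, $2\le m\le\frac12\binom nr$, has $H=\Theta_r(m\log(n^r/m))$. Theorem 2 gives $\Theta_r(m\log(n^r/m)/\log m)$. This recovers the unweighted bounds of [6, 5] and, for $r=1$, the order of the optimal $d$-separating matrices of [12].

If the unknown graph is known up to isomorphism, Theorem 2 applies with $H=\log(n!/|\operatorname{Aut}G|)$, provided this is positive. Up to a constant factor, the cost of finding the labelling depends only on $n$ and the number of automorphisms.

## 5 Remarks

The leading constant remains open for hereditary properties with $H=n^{1+o(1)}$ in general, and Section 4.3 shows that it cannot depend on $H$ alone. For a given property covered by Theorem 3, we only know that $Q_1\log H/H$ lies asymptotically between 2 and 4. Finally, our upper bounds are existential. It would be interesting to characterize the classes for which they can be attained with polynomial-time decoding.

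## Appendix A

This appendix contains the proof of Proposition 2. We attach a short record to each matrix of large bias, and show that matrices with the same record differ in few entries. The use of lazier variables and of a greedily chosen dissociated set in Step 1 is adapted from Tao and Vu [23].

Let $\mathcal D$ be the set of matrices to be counted, with row set $L$ and column set $R$. Implicit constants may depend on $b$. Put
$$\eta=T^{-1/2},\qquad \ell=\lceil(b+2)\log n\rceil,\qquad \rho=\sqrt\ell,\qquad K=6400\,\ell.$$
Let $\zeta\in\{-1,0,1\}^R$ have independent entries, each taking the values $1$ and $-1$ with probability $1/(4K)$ apiece. Then
$$\mathbb E\,\mathbf e(y\zeta_v)=1-\frac{\sin^2\pi y}{K}. \tag{5}$$

**Step 1.** Fix $D\in\mathcal D$ and let $A=A_0+\theta D$. Say that vectors $y^1,\dots,y^m\in\{-1,0,1\}^R$ *explain* a vector $y$ if
$$\Big\|2Ay-\sum_{j=1}^mc_j\,2Ay^j\Big\|\le\rho\quad\text{for some }c\in\{-1,0,1\}^m. \tag{6}$$
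We claim that some sequence of fewer than $\ell$ vectors explains $\zeta$ with probability at least $1-1/800$.

Let $\zeta^1,\dots,\zeta^K$ be independent copies of $\zeta$, and let $Z$ be their sum. Bernoulli's inequality gives $\cos^2\pi y\le(1-\sin^2\pi y/K)^K$. Using (3), (5) and then (2), we get
$$\beta(A)\le\mathbb E\,\mathbf e(w^TAZ)=\mathbb E\prod_{u\in L}\cos^2\pi(AZ)_u\le\Pr\{\|AZ\|\le\rho/2\}+e^{-\ell}. \tag{7}$$

Suppose the claim is false. Scan $\zeta^1,\dots,\zeta^K$, and select a vector whenever the previously selected ones do not explain it. Stop selecting when $\ell$ vectors have been selected. Until then, each vector is selected with conditional probability greater than $1/800$. Since $K/800=8\ell$, Chernoff's bound shows that $\ell$ vectors are selected with probability at least $1-e^{-\ell}$.

Now multiply the vectors $\zeta^i$ by independent random signs. This does not change the distribution of $Z$. Fix an outcome with $\ell$ selected vectors, and fix the signs of the unselected ones. Consider two different choices of the remaining $\ell$ signs. The last selected vector on which they differ is not explained by the earlier ones. So the two values of $AZ$ are at distance greater than $\rho$ modulo $\mathbb Z^L$. Hence at most one of the $2^\ell$ choices gives $\|AZ\|\le\rho/2$. By (7),
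$$\beta(A)\le2^{-\ell}+2e^{-\ell}<n^{-b},$$
a contradiction. For each $D\in\mathcal D$ we now fix a sequence $y^1,\dots,y^m$ as in the claim.

**Step 2.** Let $d\in\{0,\pm1,\pm2\}^R$ have $|d|\ge K$ non-zero entries. Say that a vector $y$ *detects* $d$ if
$$\|2\theta\langle d,y\rangle\|^2\ge\frac1{400}\min\Big\{1,\frac{|d|}{KT}\Big\}.$$
We claim that $\zeta$ detects $d$ with probability at least $1/100$.

At least $|d|/2$ entries of $d$ have the same absolute value $\kappa\in\{1,2\}$. Put
$$\alpha=\|2\kappa\theta\|\ge\eta/2,\qquad \sigma=\sqrt{|d|/K}\ge1,\qquad q=\max\{1,\lfloor1/(2\alpha\sigma)\rfloor\}.$$
Then
$$q\alpha\le\tfrac12,\qquad q\alpha\sigma\ge\tfrac14,\qquad 1/q\ge\min\{1,\eta\sigma\}.$$
In particular $\|2\kappa\theta q\|=q\alpha$. For $\xi=2\theta\langle d,\zeta\rangle$, (5) and (2) give
$$\mathbb E\cos2\pi q\xi\le\exp(-2q^2\alpha^2\sigma^2)\le e^{-1/8}.$$
Since $1-\cos2\pi y\le2\pi^2\|y\|^2$, it follows that $\mathbb E\|q\xi\|^2\ge1/200$. As $\|q\xi\|^2\le1/4$, we have $\|q\xi\|^2\ge1/400$ with probability at least $1/100$. The claim follows from $\|\xi\|\ge\|q\xi\|/q$.

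**Step 3.** Take $N=3000a$ independent samples of $\zeta$. By Step 2 and Chernoff's bound, with probability at least $1-5^ae^{-N/800}\ge3/4$ they have the following property:

(∗) every $d\in\{0,\pm1,\pm2\}^R$ with $|d|\ge K$ is detected by at least $N/200$ samples.

For each $D\in\mathcal D$, Step 1 and Markov's inequality show that with probability at least $1/2$ its sequence explains all but at most $N/400$ samples. By averaging, we can fix samples that satisfy (∗) and for which this happens for at least a quarter of $\mathcal D$. Let $\mathcal D'$ be the set of these matrices.

The *record* of $D\in\mathcal D'$ consists of:

- the number $m$ and the vectors $y^j$ and $Dy^j$, $1\le j\le m$;
- for each sample, either a vector $c$ satisfying (6) or the mark "unexplained".

The number of possible records is at most
$$\ell\,\big(3(2a+1)\big)^{a\ell}(3^\ell+1)^N=2^{O(a\log^2n)}.$$

Let $D,D'\in\mathcal D'$ have the same record. The sum subtracted in (6) is the same for both. So $\|2\theta(D-D')y\|\le2\rho$ for every explained sample $y$. Let $d_u$, $u\in L$, be the rows of $D-D'$. By (∗), each row with $|d_u|\ge K$ is detected by at least $N/400$ explained samples. Summing squares over the explained samples gives
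$$\frac N{400^2}\sum_{u:\,|d_u|\ge K}\min\Big\{1,\frac{|d_u|}{KT}\Big\}\le4\ell N.$$

Consequently only $O(\ell)$ rows have $|d_u|\ge KT$, and they contain $O(a\ell)$ non-zero entries. The rows with $K\le|d_u|<KT$ contain $O(\ell KT)$ non-zero entries. The other rows contain at most $aK$. Thus $D$ and $D'$ differ in $O((a+T)\log^2n)$ of at most $n^2$ positions.

Each record is therefore shared by at most $2^{O((a+T)\log^3n)}$ matrices. Multiplying by the number of records, and using $|\mathcal D|\le4|\mathcal D'|$, proves Proposition 2. □
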